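# PURE AND DILUTE PHASES IN THE OPTIMAL MIXTURE OF TWO ISOTROPIC MATERIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the better of two isotropic materials must appear in pure form in a mixture which maximizes the energy, or minimizes the first Dirichlet eigenvalue, in a bounded $C^3$ domain of $\mathbb R^N$. For the torsion problem it must: the two pure phases always touch, so the optimal density is never continuous. For the eigenvalue problem, if the boundary has strictly positive mean curvature and the domain is not a ball, the optimal densities tend to zero uniformly with the available volume $\kappa$. For small $\kappa$ the good material is then nowhere pure. For both problems, when the modulus of the unperturbed gradient has only interior nondegenerate global maxima, we also find the limit shape. The good material spreads over ellipsoids of diameter of order $\kappa^{1/(N+2)}$, with a parabolic density of order $\kappa^{2/(N+2)}$.

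**Key words.** optimal design, relaxation, small volume fraction, gradient estimates, ellipsoids

**AMS subject classifications.** 49J20, 35B40, 35J70, 35P15

## 1. Introduction.

Two isotropic materials with diffusion constants $0<\alpha<\beta$ are to be arranged in a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$. The goal is to maximize the energy produced by a source $f$, or to minimize the first eigenvalue. In both cases $\alpha$ is the good material, and only a volume $\kappa\in(0,|\Omega|)$ of it is available. Since optimal arrangements need not exist, one admits laminates containing a proportion $\theta(x)$ of this material (Murat and Tartar [18]). Set $c=(\beta-\alpha)/\alpha$ and
$$\mathcal U_\kappa=\Big\{\theta\in L^\infty(\Omega;[0,1]):\ \int_\Omega\theta\,dx\le\kappa\Big\}.$$
After normalizing $\beta=1$, the relaxed compliance and eigenvalue problems are
$$J(\kappa)=\max\Big\{\int_\Omega fu\,dx:\ \theta\in\mathcal U_\kappa,\ u\in H^1_0(\Omega),\ -\operatorname{div}\frac{\nabla u}{1+c\theta}=f\Big\},\tag{1.1}$$
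$$\lambda(\kappa)=\min\Big\{\int_\Omega\frac{|\nabla u|^2}{1+c\theta}\,dx:\ \theta\in\mathcal U_\kappa,\ u\in H^1_0(\Omega),\ \|u\|_{2}=1\Big\}.\tag{1.2}$$
Problem (1.1) with $f=1$ is the torsion problem, also studied in [14], [16].

It is known that true mixtures are needed. Let $\Omega$ be smooth and simply connected, with connected boundary. Casado-Díaz [4], improving a result of [18], showed that the torsion problem has a solution with values in $\{0,1\}$ only if $\Omega$ is a ball. For (1.2) he gave counterexamples in [4] and obtained the same characterization in [5]. Existence in a ball is due to Alvino, Trombetti, and Lions [1].

These theorems say that $\{0<\theta<1\}$ has positive measure. They do not say how much of the good material lies there. In the computations of [4, Figures 1–3] for a rectangle, the homogenized zones gain importance as that material becomes scarce. This suggests the question studied here: *does an optimal design have to contain the good material in pure form at all?*

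For torsion the answer is yes. For every $C^3$ domain and every $\kappa$, the sets $\{\theta=1\}$ and $\{\theta=0\}$ touch at an interior point (Theorem 3.1). Hence the Lipschitz regularity of $u$ proved in [4], [16] can never be improved to $C^1$.

For the eigenvalue the answer is different. If $\Omega$ is of class $C^3$ and $\partial\Omega$ has strictly positive mean curvature, then (Theorem 4.2)
$$\lim_{\kappa\to0}\ \sup\big\{\|\theta\|_{\infty}:\ \theta\text{ solves (1.2)}\big\}=\begin{cases}1&\text{if }\Omega\text{ is a ball},\\ 0&\text{otherwise}.\end{cases}\tag{1.3}$$
The second alternative comes from a criterion valid for both problems (Theorem 3.2). Let $u_0$ be the state for $\kappa=0$. Dilution occurs if the set where $|\nabla u_0|$ is maximal lies inside $\Omega$ and meets each level surface of $u_0$ in a set of zero area. If that set consists of interior nondegenerate maximum points $x_j$, we prove more (Theorems 3.3 and 4.1):
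$$c\,\theta(x_j+ry)\approx r^2h_j\big(1-S_j^{-1}y\cdot y\big)^+,\qquad r=\text{const}\cdot\kappa^{1/(N+2)}.\tag{1.4}$$
The rescaled densities converge in $L^p$ for $p<\infty$, and their supports converge in the Hausdorff distance. The matrix $S_j$ solves a finite-dimensional minimum problem, which we solve in closed form for the rectangle of [4].

We also expand the optimal values up to order $\kappa^{1+2/(N+2)}$. The term of order $\kappa$ is the one suggested by the low volume fraction theory of Capdeboscq and Vogelius [2], and it does not distinguish a thin pure inclusion from a dilute laminate. The regime also differs from that of small contrast with $\kappa$ fixed, where Conca, Laurain, and Mahadevan [7] place the good material in a superlevel set of $|\nabla u_0|$.

The main difficulty is the uniform bound for $\theta$, which cannot follow from weak convergence. In the homogenized zone the state equation only prescribes the mean curvature of the level sets, and it has no ellipticity across them. It was found in [4] that $\theta$ is nevertheless weakly differentiable along the level sets. Lemma 2.4 turns this tangential ellipticity into a maximum principle for $|\nabla u|$.

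Several tools are borrowed. We use the doubling of variables of Ishii and Lions [15], in a way related to Korevaar's normal variations [17]. Corollary 2.3 is an elementary relative of Savin's small perturbation theorem [19]. The limit problem is solved with Ferrers' potentials [11]. Parabolic ellipsoids are known to solve the closely related Thomas–Fermi problem for dipolar gases [10], and similar profiles minimize anisotropic Riesz energies [3], [12]. To our knowledge, their appearance in optimal design is new.

## 2. Preliminary results.

Except in Theorem 4.3, $\Omega$ is bounded, connected, and of class $C^3$. For $p\neq0$ we write $\Pi_p=I-p\otimes p/|p|^2$. The following facts are in [4, Theorems 2.2 and 2.3, Lemma 4.1, and (4.7)]. They hold in every bounded open set.

**THEOREM 2.1.** *Let $\theta$ solve (1.1), with state $u$, and put*
$$m=c\theta,\qquad \sigma=\frac{\nabla u}{1+m},\qquad \mu=\min\big\{s\ge0:\ |\{|\sigma|>s\}|\le\kappa\big\}.$$
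*Then*
$$\theta=1\ \text{ a.e. in }\{|\sigma|>\mu\},\qquad \theta=0\ \text{ a.e. in }\{|\sigma|<\mu\}.\tag{2.1}$$
*If $\mu>0$, then $\int_\Omega\theta\,dx=\kappa$ and*
$$m=\min\Big\{c,\Big(\frac{|\nabla u|}{\mu}-1\Big)^+\Big\}.\tag{2.2}$$
*If $(\theta,u)$ solves (1.2), then $\theta$ solves (1.1) for $f=\lambda(\kappa)u$, with state $u$.*

We keep this notation and denote by $T\subset\overline\Omega$ the essential support of $\theta$. In this section $f$ is Lipschitz and $\mu>0$. Then $u\in C(\overline\Omega)$, $\|u\|_\infty\le C\|f\|_\infty$, and $-\operatorname{div}A(\nabla u)=f$ for the monotone field
$$A(p)=\begin{cases}p&\text{if }|p|\le\mu,\\ \mu p/|p|&\text{if }\mu\le|p|\le(1+c)\mu,\\ p/(1+c)&\text{if }|p|\ge(1+c)\mu.\end{cases}$$

Suppose that $\varphi\in C^2$, that $u-\varphi$ has a local maximum at $x\in\Omega$, and that $A$ is smooth near $\nabla\varphi(x)$. Then
$$\operatorname{div}A(\nabla\varphi)(x)\ge-f(x).\tag{2.3}$$
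Indeed, we may assume that the maximum is strict and equal to zero. If (2.3) failed, testing with $(u-\varphi+\varepsilon)^+$ in a small ball would contradict the monotonicity of $A$. The opposite inequality holds at minima, and both pass to the closed semijets $\overline J^{2,\pm}$ of [8].

In the middle range the equation is invariant under relabeling of the level sets. If $G\in C^2$ and $G'(u(x))>0$, the chain rule gives
$$(p,X)\in\overline J^{2,+}(G\circ u)(x),\quad \mu<\frac{|p|}{G'(u(x))}<(1+c)\mu\quad\Longrightarrow\quad \frac{\operatorname{tr}(\Pi_pX)}{|p|}\ge-\frac{f(x)}\mu,\tag{2.4}$$
with the opposite inequality for $\overline J^{2,-}$.

We use the theorem on sums [8, Theorem 3.2] in the following form. Let $U_1,U_2$ be continuous, and let $U_1(x)-U_2(y)-\Phi(x,y)$ have a local maximum at a point $(\bar x,\bar y)$ near which $\Phi$ is $C^2$. For each $\eta>0$ there exist $(\nabla_x\Phi,X)\in\overline J^{2,+}U_1(\bar x)$ and $(-\nabla_y\Phi,Y)\in\overline J^{2,-}U_2(\bar y)$ such that
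$$X\xi\cdot\xi-Y\zeta\cdot\zeta\le D^2\Phi(\bar x,\bar y)(\xi,\zeta)\cdot(\xi,\zeta)+\eta(|\xi|^2+|\zeta|^2)\qquad\forall\,\xi,\zeta\in\mathbb R^N.\tag{2.5}$$

**LEMMA 2.2.** *There exist $\varepsilon_0,R_0>0$, depending only on $\Omega$, with the following property. Let $x_0\in\Omega$, $R\le R_0$, $L>0$, and $D=\Omega\cap B(x_0,R)$. Let $v\in C(\overline D)$ vanish on $\partial\Omega\cap B(x_0,R)$ and satisfy $|v|\le\varepsilon_0LR$. Assume that $|\Delta v|\le L/R$ in $D$ in the viscosity sense, for those test functions with $L/4<|\nabla\varphi|<2L$ at the contact point. Then*
$$\limsup_{x\to x_0}\frac{|v(x)-v(x_0)|}{|x-x_0|}\le L.$$

*Proof.* Rescale to $x_0=0$, $R=L=1$. For $R_0$ small, the distance $d$ to the rescaled boundary is $C^2$ in $\{0<d<1\}$, with $|\Delta d|\le1$. Put $\omega(s)=s-2s^2$ on $[0,1/8]$ and $\omega(s)=\omega(1/8)$ for $s>1/8$. Take $\gamma=1/(16N)$, $\varepsilon_0=\gamma/10$, and $D'=\overline\Omega\cap\overline B(0,1/2)$.

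First, $|v|\le\varphi:=\omega(d)+\gamma|x|^2$ in $D'$. Otherwise $\pm v-\varphi$ has a positive maximum at a point with $|x|<1/2$ and $0<d<1/8$. There $1/4<|\nabla\varphi|<2$ and $\Delta\varphi\le-4+1+2N\gamma<-1$, a contradiction.

Next suppose that
$$v(x)-v(y)-\omega(|x-y|)-\gamma|x|^2-\gamma|y|^2$$
has a positive maximum in $D'\times D'$. At a maximum point $|x|,|y|<1/2$ and $0<|x-y|<1/8$. By the first part, $x,y\notin\partial\Omega$. Let $n=(x-y)/|x-y|$ and let $(\nu_i)$ be an orthonormal basis of $n^\perp$. Adding (2.5) for the pairs $(n,-n)$ and $(\nu_i,\nu_i)$ gives
$$-2\le\operatorname{tr}X-\operatorname{tr}Y\le-16+4N\gamma+2N\eta,$$
which is false for small $\eta$. Hence $|v(x)-v(0)|\le|x|+\gamma|x|^2$ in $D'$. ∎

Taking $v=u$ and $L=4(1+c)\mu+C\|f\|_\infty$, we recover the known estimate (see [6, Theorem 4.1])
$$\|\nabla u\|_\infty\le C(\mu+\|f\|_\infty),\qquad C=C(\Omega,c).\tag{2.6}$$

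**COROLLARY 2.3.** *Let $x_0\in\overline\Omega$, $R\le R_0$, $L>0$, and $D=\Omega\cap B(x_0,2R)$. Let $W\in C^2(D)\cap C(\overline D)$ vanish on $\partial\Omega\cap B(x_0,2R)$ and satisfy*
$$-\Delta W=f,\qquad|\nabla W|\le\mu-2L,\qquad|u-W|\le\varepsilon_0LR\qquad\text{in }D.$$
*Then $\theta=0$ a.e. in $\Omega\cap B(x_0,R)$.*

*Proof.* By (2.3), $u-W$ is harmonic in the viscosity sense for test functions with $|\nabla\varphi|<2L$. Lemma 2.2 at each point of $\Omega\cap B(x_0,R)$ gives $|\nabla u|\le\mu-L$ a.e. there. Now use (2.2). ∎

The next lemma is our main tool. Its barrier takes values in the range where the equation degenerates, and it may change from one level set of $u$ to another.

**LEMMA 2.4.** *Put $C_*=N(1+c)(15+9c)$. Let $s_0>0$ satisfy $\{\operatorname{dist}(\cdot,T)\le2s_0\}\subset\Omega$, and set $T_0=\{\operatorname{dist}(\cdot,T)\le s_0\}$. Let $\psi=\psi(x,t)\in C^2(\mathbb R^N\times\mathbb R)$. Assume that for every $x\in T_0$, with $\psi$ and its derivatives evaluated at $(x,u(x))$,*
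$$s_0\big(|\nabla_x\psi|+(1+c)\mu|\partial_t\psi|\big)<\min\{\psi-\mu,\ (1+c)\mu-\psi\},\tag{2.7}$$
$$\operatorname{tr}(\Pi_nD^2_x\psi)<-C_*\Big(\|\nabla f\|_\infty+\frac{|\nabla_x\psi|^2}{\mu}\Big)\quad\text{whenever }|n|=1,\tag{2.8}$$
$$u(x)-u(y)\le s_0\psi\quad\text{whenever }|y-x|=s_0.\tag{2.9}$$
*Then $|\nabla u(x)|\le\psi(x,u(x))$ for a.e. $x\in T$.*

*Proof.* It suffices to prove that
$$u(x)-u(y)-|x-y|\,\psi(x,u(x))\le0\qquad\text{for }x\in T_0,\ |x-y|\le s_0.$$
Suppose that this function has a positive maximum at $(\bar x,\bar y)$. By (2.9), $s=|\bar x-\bar y|\in(0,s_0)$. Since $|\nabla u|\le\mu$ outside $T$ and $\psi>\mu$, the segment $[\bar x,\bar y]$ meets $T$. Thus $\operatorname{dist}(\bar x,T)<s_0$, and the maximum is an unconstrained local one.

Put $\bar t=u(\bar x)$ and $n=(\bar x-\bar y)/s$. When no argument is shown, $\psi$ and its derivatives are now evaluated at $(\bar x,\bar t)$. Let $a=s\,\partial_t\psi$, so that $|a|<1/2$ by (2.7). For each $\eta>0$ there is $C_\eta$ such that, near $(\bar x,\bar y,\bar t)$,
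$$|x-y|\big(\psi(x,t)-\psi(x,\bar t)\big)\le a(t-\bar t)+C_\eta(t-\bar t)^2+\eta\big(|x-\bar x|^2+|y-\bar y|^2\big).$$
With $G(t)=t-a(t-\bar t)-C_\eta(t-\bar t)^2$, it follows that
$$G(u(x))-u(y)-|x-y|\psi(x,\bar t)-\eta\big(|x-\bar x|^2+|y-\bar y|^2\big)$$
has a local maximum at $(\bar x,\bar y)$. The theorem on sums provides jets $(p,X)$ and $(q,Y)$, where
$$p=\psi n+s\nabla_x\psi,\qquad q=\psi n.$$
By (2.7), the numbers $|p|$, $|p|/(1-a)$, and $|q|$ belong to $(\mu,(1+c)\mu)$. Hence (2.4) gives
$$\frac{\operatorname{tr}(\Pi_pX)}{|p|}-\frac{\operatorname{tr}(\Pi_qY)}{|q|}\ge-\frac{s\|\nabla f\|_\infty}{\mu}.\tag{2.10}$$

Let $\mathcal R$ be a rotation taking $n$ to $p/|p|$, with operator norm $|\mathcal R-I|=\big|n-p/|p|\big|\le2s|\nabla_x\psi|/\mu$. For an orthonormal basis $(\nu_i)$ of $n^\perp$, put
$$\xi_i=|p|^{-1/2}\mathcal R\nu_i,\qquad\zeta_i=|q|^{-1/2}\nu_i.$$
Then $|\xi_i-\zeta_i|\le3s|\nabla_x\psi|\mu^{-3/2}$. The second derivative of $|x-y|\psi(x,\bar t)$ in the direction $(\xi_i,\zeta_i)$ is
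$$\frac\psi s|\Pi_n(\xi_i-\zeta_i)|^2+2\big(n\cdot(\xi_i-\zeta_i)\big)(\nabla_x\psi\cdot\xi_i)+sD_x^2\psi\,\xi_i\cdot\xi_i.$$
Its first two terms add up to at most $(15+9c)s|\nabla_x\psi|^2/\mu^2$. We sum (2.5) over these pairs, use (2.10), and let $\eta\to0$. This yields
$$-\frac{\|\nabla f\|_\infty}{\mu}\le(N-1)(15+9c)\frac{|\nabla_x\psi|^2}{\mu^2}+\frac{\operatorname{tr}(\Pi_pD_x^2\psi)}{|p|},$$
which contradicts (2.8). ∎

We finish the section with the problem that governs the limit $\kappa\to0$. Fix a unit vector $e$ and a symmetric positive definite matrix $Q$. For $\rho\in L^\infty(\mathbb R^N)$ with compact support, let $z[\rho]$ be the solution of $\Delta z=\partial_e\rho$ vanishing at infinity. Set $V[\rho]=\rho-\partial_ez[\rho]$, so that $V$ is the Fourier multiplier $|\Pi_e\xi|^2/|\xi|^2$. Given $\ell\in\mathbb R$, we look for such a $\rho$ with
$$\rho\ge0,\qquad Qy\cdot y+2V[\rho]\ge\ell,\qquad\rho\,\big(Qy\cdot y+2V[\rho]-\ell\big)=0\qquad\text{a.e.}\tag{2.11}$$
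For a symmetric matrix $S\ge0$, define
$$R_t=(S+tI)^{-1},\qquad D_t=\det(S+tI),\qquad\Psi(S)=\int_0^\infty\frac{\operatorname{tr}(\Pi_eR_t)}{\sqrt{D_t}}\,dt\in(0,\infty].$$

**PROPOSITION 2.5.** *The function $\operatorname{tr}(QS)+2\log\Psi(S)$ has a unique minimizer $S$, which is positive definite. Put*
$$\rho_*(y)=h\,(1-S^{-1}y\cdot y)^+,\qquad h=\frac1{\Psi(S)\sqrt{\det S}},\qquad E=\{S^{-1}y\cdot y\le1\}.$$
*The unique solution of (2.11) is $\ell\rho_*(y/\sqrt\ell)$ if $\ell>0$, and zero if $\ell\le0$. Moreover, $Qy\cdot y+2V[\rho_*]>1$ outside $E$, and*
$$\int\rho_*\,Qy\cdot y\,dy=\frac N{N+4}\int\rho_*\,dy,\qquad\int|\Pi_e\nabla\rho_*|^2dy=\operatorname{tr}Q\int\rho_*\,dy.\tag{2.12}$$

*Proof.* Two solutions of (2.11) satisfy $\int(\rho-\rho')V[\rho-\rho']\le0$. They coincide because the multiplier is positive a.e. By scaling, it remains to study $\ell=1$.

The function $\Psi$ is lower semicontinuous and $\Psi(S)\ge|S|^{-N/2}\Psi(I)$, so a minimizer $S\ge0$ exists. If it were singular, then for some $\gamma>0$ and small $\varepsilon$ we would have
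$$\Psi(S)-\Psi(S+\varepsilon I)=\int_0^\varepsilon\frac{\operatorname{tr}(\Pi_eR_t)}{\sqrt{D_t}}\,dt\ge\gamma\sqrt\varepsilon,$$
contradicting minimality. Thus $S>0$, and stationarity reads
$$Q=\frac1{\Psi(S)}\int_0^\infty\big(\operatorname{tr}(\Pi_eR_t)R_t+2R_t\Pi_eR_t\big)\frac{dt}{\sqrt{D_t}}.\tag{2.13}$$

Consider the Ferrers potential
$$P(y)=-\frac1{8\Psi(S)}\int_0^\infty\Big(\big((1-R_ty\cdot y)^+\big)^2-1\Big)\frac{dt}{\sqrt{D_t}}.$$
Its gradient vanishes at infinity, and
$$2D^2P(y)=\frac1{\Psi(S)}\int_{\{t>0:\ R_ty\cdot y<1\}}\big((1-R_ty\cdot y)R_t-2R_ty\otimes R_ty\big)\frac{dt}{\sqrt{D_t}}.$$
The trace of the integrand is $-2\frac d{dt}\big((1-R_ty\cdot y)D_t^{-1/2}\big)$. Hence $\Delta P=\rho_*$, $z[\rho_*]=\partial_eP$, and
$$2V[\rho_*](y)=\frac1{\Psi(S)}\int_{\{t>0:\ R_ty\cdot y<1\}}\big((1-R_ty\cdot y)\operatorname{tr}(\Pi_eR_t)-2|\Pi_eR_ty|^2\big)\frac{dt}{\sqrt{D_t}}.$$
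By (2.13), the same expression with the integral over all $t>0$ equals $1-Qy\cdot y$. If $y\in E$, no value of $t$ is omitted. If $y\notin E$, the omitted values form an interval in whose interior the integrand is negative. This proves (2.11) and the strict inequality. Uniqueness of $\rho_*$ gives uniqueness of $S$.

Since $\Psi$ is homogeneous of degree $-N/2$, we have $\operatorname{tr}(QS)=N$. Together with $\int\rho_*\,y\otimes y=(N+4)^{-1}S\int\rho_*$, this gives the first identity in (2.12). Applying $\Delta$ to $Qy\cdot y+2V[\rho_*]=1$ gives $-\operatorname{tr}(\Pi_eD^2\rho_*)=\operatorname{tr}Q$ inside $E$. Multiplying by $\rho_*$ and integrating gives the second identity. ∎

## 3. Pure and dilute designs for the compliance problem.

Our first result concerns torsion and requires no smallness of $\kappa$.

**THEOREM 3.1.** *Let $f=1$ and $\kappa\in(0,|\Omega|)$. For every solution $\theta$ of (1.1) there is a point $x_0\in\Omega$ such that each neighborhood of $x_0$ meets both $\{\theta=0\}$ and $\{\theta=1\}$ in sets of positive measure. In particular, $\theta$ has no continuous representative and $u\notin C^1(\Omega)$.*

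For the other results, fix $f\in C^2(\overline\Omega)$, $f\not\equiv0$. Let $u_0\in H^1_0(\Omega)$ solve $-\Delta u_0=f$, and put
$$M=\max_{\overline\Omega}|\nabla u_0|,\qquad K=\{x\in\overline\Omega:\ |\nabla u_0(x)|=M\}.$$
With section 4 in mind, we allow sources $f_\kappa$ such that
$$\|f_\kappa\|_{W^{1,\infty}(\Omega)}\le C,\qquad\|f_\kappa-f\|_{W^{1,q}(\Omega)}\le C_q\kappa^{1/q}\quad\forall\,q\in(1,\infty).\tag{3.1}$$
For each $\kappa$, let $\theta$ be any solution of (1.1) with source $f_\kappa$. We omit the index $\kappa$ in $\theta,m,u,\sigma,\mu,T$. Limits refer to $\kappa\to0$.

**THEOREM 3.2.** *Assume (3.1) and*
$$K\subset\Omega,\qquad\mathcal H^{N-1}\big(K\cap\{u_0=t\}\big)=0\quad\forall\,t\in\mathbb R.\tag{3.2}$$
*Then $\|\theta\|_\infty\to0$.*

**THEOREM 3.3.** *Assume (3.1), that $K=\{x_1,\dots,x_k\}\subset\Omega$, and that the matrices*
$$Q_j=-\frac1{2M^2}D^2\big(|\nabla u_0|^2\big)(x_j)$$
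*are positive definite. Let $\rho_j$ and $E_j$ be the profile and the ellipsoid of Proposition 2.5 for $Q=Q_j$ and $e=\nabla u_0(x_j)/M$. Define $r>0$ by*
$$r^{N+2}\sum_{j=1}^k\int\rho_j\,dy=c\kappa.\tag{3.3}$$
*Then:*

- *There is $C$ such that $\|\theta\|_\infty\le Cr^2$ and $T\subset\bigcup_jB(x_j,Cr)$ for small $\kappa$.*
- *The sets $r^{-1}\big((T\cap B(x_j,Cr))-x_j\big)$ converge to $E_j$ in the Hausdorff distance.*
- *The functions $c\,r^{-2}\theta(x_j+r\,\cdot)$ converge to $\rho_j$ in $L^p_{loc}(\mathbb R^N)$ for every $p<\infty$.*
- *We have*
$$\int_\Omega m\,\sigma\cdot\nabla u_0\,dx=cM^2\kappa\Big(1-\frac{N+2}{N+4}\,r^2+o(r^2)\Big).\tag{3.4}$$
*If $f_\kappa=f$, the left-hand side equals $J(\kappa)-J(0)$.*

*Remark 1.* Neither condition in (3.2) can be dropped. For $f=1$ in a noncircular ellipse, $K$ consists of two boundary points, and Theorem 3.1 gives $\|\theta\|_\infty=1$. For the eigenvalue problem in a ball, $K$ is interior but contains a level sphere, and dilution fails (section 4).

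*Remark 2.* Under the assumptions of Theorem 3.3, $r^{-N}|\{\theta>0\}|\to\sum_j|E_j|$. The good material is thus spread over a volume of order $\kappa^{N/(N+2)}$, much larger than $\kappa$. We do not claim uniqueness of $\theta$ or uniform convergence of the rescaled densities.

*Proof of Theorem 3.1.* We have $u>0$ in $\Omega$. Also $\mu>0$: otherwise (2.1) gives $-\Delta u=1+c$, so that $\nabla u\ne0$ a.e. and $\theta=1$ a.e. Define
$$t_*=\min\big\{t\ge0:\ |\sigma|\le\mu\text{ a.e. in }\{u>t\}\big\},\qquad O=\{u>t_*\}.$$

*Step 1.* We show that $\theta=0$ a.e. in $O$. In this open set, $\sigma=A_\infty(\nabla u)$ for the monotone field $A_\infty(p)=\min\{1,\mu/|p|\}\,p$. Therefore (2.4) and its counterpart for $\overline J^{2,-}$ hold in $O$ without the upper restriction on $|p|$.

Extend $(u-t_*)^+$ by zero, and let $L>0$ be a Lipschitz constant for it. Given $\varepsilon>0$, choose $G\in C^2(\mathbb R)$ with
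$$G(0)=0,\qquad0<G'\le\frac1{\mu+\varepsilon},\qquad G'(0)<\frac1L,\qquad G'=\frac1{\mu+\varepsilon}\ \text{ on }[\varepsilon,\infty).$$
Put $U=G((u-t_*)^+)$. Suppose that $U(x)-U(y)-|x-y|$ is positive somewhere. It then has a maximum point $(\bar x,\bar y)$, with $\bar x\in O$ and $s=|\bar x-\bar y|>0$. Also $\bar y\in O$, since otherwise moving $\bar y$ toward $\bar x$ would increase the function, because $LG'(0)<1$.

Let $(\nu_i)$ be an orthonormal basis of $(\bar x-\bar y)^\perp$. Summing (2.5) over the pairs $(\nu_i,a\nu_i)$, using (2.4), and letting $\eta\to0$, we get
$$\frac{a^2-1}{\mu}\le\frac{(N-1)(a-1)^2}{s}\qquad\forall\,a\in\mathbb R.$$
This is false for $a>1$ close to $1$. Hence $U$ is $1$-Lipschitz, and $|\nabla u|\le\mu+\varepsilon$ a.e. in $\{u>t_*+\varepsilon\}$. Let $\varepsilon\to0$ and use (2.2).

*Step 2.* Since $\int_\Omega\theta=\kappa>0$, Step 1 gives $t_*>0$. For every $t\in(0,t_*)$, the set $\{t<u\le t_*\}\cap\{|\sigma|>\mu\}$ has positive measure. By compactness and (2.1), the essential support of $\chi_{\{\theta=1\}}$ contains a point $x_0$ with $u(x_0)=t_*$. In particular $x_0\in\Omega$.

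It remains to see that $x_0\in\overline O$. If not, $t_*-u$ is nonnegative near $x_0$, vanishes at $x_0$, and solves a uniformly elliptic equation with bounded right-hand side. Harnack's inequality [13, Theorems 8.17 and 8.18] gives $0\le t_*-u\le CR^2$ in $B(x_0,2R)$ for small $R$. Corollary 2.3, with
$$W=t_*-\frac{|x-x_0|^2}{2N},\qquad L=\frac\mu4,$$
and $R$ small, shows that $\theta=0$ near $x_0$. This contradicts the choice of $x_0$. The last assertion follows from (2.2). ∎

*Proof of Theorem 3.2.*

*Step 1. Basic estimates.* Let $w\in H^1_0(\Omega)$ solve $-\Delta w=f_\kappa$, and put $M_\kappa=\|\nabla w\|_\infty$. By (3.1) and elliptic regularity,
$$w\to u_0\ \text{ in }C^2(\overline\Omega),\qquad\|\nabla w-\nabla u_0\|_\infty=o\big(\kappa^{2/(N+2)}\big).\tag{3.5}$$
For the second assertion take $N/2<q<(N+2)/2$, so that $W^{1,q}\subset L^p$ for some $p>N$.

Set $v=u-w$. The field $\sigma-\nabla w=\nabla v-m\sigma$ is divergence free, hence orthogonal to $\nabla v$. Therefore $\int|\sigma-\nabla w|^2+\int m|\sigma|^2=\int m\sigma\cdot\nabla w$, and Young's inequality gives
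$$2\int_\Omega|\sigma-\nabla w|^2dx+\int_\Omega m|\sigma|^2dx\le M_\kappa^2\int_\Omega m\,dx.\tag{3.6}$$
Thus $\sigma\to\nabla u_0$ in $L^2$. Since $|\{|\sigma|>\mu\}|\le\kappa$, we get $\liminf\mu\ge M>0$. In particular, $\int m=c\kappa$ for small $\kappa$. As $|\sigma|\ge\mu$ where $m>0$, (3.6) and (2.6) yield
$$\mu\le M_\kappa,\qquad\mu\to M,\qquad\|\nabla u\|_\infty\le C.\tag{3.7}$$

We have $\Delta v=\operatorname{div}(m\sigma)$, and the gradient of the Green function of $\Omega$ is bounded by $C|x-y|^{1-N}$. Consequently,
$$|v(x)|\le C\int_\Omega\frac{m(y)}{|x-y|^{N-1}}\,dy\le C\kappa^{1/N}\|m\|_\infty^{1-1/N}.\tag{3.8}$$
In particular, $u\to u_0$ uniformly.

Given $\delta>0$, apply Corollary 2.3 with $W=w$, $L=\delta$, and a fixed small $R$, at every point where $|\nabla u_0|\le M-4\delta$. For small $\kappa$, none of these points belongs to $T$. Hence
$$d_\kappa:=\max_{x\in T}\operatorname{dist}(x,K)\to0.\tag{3.9}$$

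*Step 2. A barrier on one level set.* Let $K_t=K\cap\{u_0=t\}$ and $\varepsilon>0$. We construct $b\in C^2(\mathbb R^N)$ such that, on $K_t$,
$$|b|+|\nabla b|<\varepsilon,\qquad\operatorname{tr}(\Pi_nD^2b)<-1\quad\text{whenever }|n|=1.\tag{3.10}$$

Put $\nu=\nabla u_0/|\nabla u_0|$ near $K$. Take a finite smooth partition of unity $(\chi_i)$ near $K_t$. We choose each $\chi_i$ supported in a small cylinder in which, after a rotation, $\{u_0=t\}$ is a $C^3$ graph over a ball $B'\subset\mathbb R^{N-1}$. For functions $\varphi$ of $x'\in B'$ alone, the expression $\operatorname{tr}(\Pi_\nu D^2\varphi)$ on the graph is a uniformly elliptic operator $\mathcal L_i\varphi$ with $C^1$ coefficients.

By (3.2), the projection of $K_t\cap\operatorname{supp}\chi_i$ is a compact null subset of $B'$. Choose $g_i\in C_c^\infty(B';[0,1])$ equal to one on it, with support of small measure, and solve
$$\mathcal L_i\varphi_i=-3g_i\ \text{ in }B',\qquad\varphi_i=0\ \text{ on }\partial B'.$$
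Then $\varphi_i\in C^2$, and the $W^{2,p}$ estimates make $\|\varphi_i\|_{C^1}$ as small as we wish. So $b_0=\sum_i\chi_i\varphi_i$ can be made to satisfy $|b_0|+|\nabla b_0|<\varepsilon$ and $\operatorname{tr}(\Pi_\nu D^2b_0)<-2$ on $K_t$.

Now take $b=b_0-a(u_0-t)^2$ near $K_t$. On $K_t$ the value and the gradient are unchanged, while
$$\operatorname{tr}(\Pi_nD^2b)=\operatorname{tr}(\Pi_nD^2b_0)-2aM^2\big(1-(n\cdot\nu)^2\big).$$
By compactness, (3.10) holds for large $a$.

*Step 3. Conclusion.* Fix
$$\Lambda=C_*\big(1+\sup_\kappa\|\nabla f_\kappa\|_\infty\big),\tag{3.11}$$
and let $\delta>0$ satisfy $2\delta^2<M$ and $6\delta<cM$. For each $t\in u_0(K)$, let $b_t$ be given by Step 2 with $\varepsilon=\delta/\Lambda$. Since $K$ is compact, $b_t$ satisfies (3.10) on $K_{t'}$ for all $t'$ in an open interval around $t$. Cover $u_0(K)$ by finitely many such intervals, take a subordinate smooth partition of unity $(\eta_i)$, and define
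$$\psi(x,t)=M+3\delta+\Lambda\sum_i\eta_i(t)\,b_{t_i}(x).$$
In a bounded neighborhood $\mathcal N$ of $\{(x,u_0(x)):x\in K\}$ we have
$$M+2\delta<\psi<M+4\delta,\qquad|\nabla_x\psi|<\delta,\qquad\operatorname{tr}(\Pi_nD_x^2\psi)<-\Lambda\quad\text{for }|n|=1.$$

Fix $s_0$ small, independently of $\kappa$. By (3.7)–(3.9), for small $\kappa$ the graph of $u$ over $T_0$ lies in $\mathcal N$, the closed $2s_0$-neighborhood of $T$ lies in $\Omega$, and (2.7) and (2.8) hold. So does (2.9), because
$$u(x)-u(y)\le Ms_0+2\|u-u_0\|_\infty.$$
Lemma 2.4 gives $|\nabla u|\le M+4\delta$ a.e. in $T$. By (2.2), $\limsup\|m\|_\infty\le4\delta/M$, and $\delta$ is arbitrarily small. ∎

*Proof of Theorem 3.3.* We keep the notation of the previous proof. By Theorem 3.2, for small $\kappa$,
$$|\sigma|\le\mu,\qquad m(\mu-|\sigma|)=0,\qquad m=(|\nabla u|/\mu-1)^+\qquad\text{a.e.}\tag{3.12}$$

*Step 1. We prove that $|M-\mu|\le Cr^2$.* By (3.5) and (3.7), $\mu\le M+o(r^2)$. For the other bound put $e=\nabla u_0(x_1)/M$. Since $D^2u_0(x_1)e=0$, we have $\partial_ew=M+O(r^2)$ in $B(x_1,r)$. By the first inequality in (3.8), $\int_{B(x_1,r)}|v|\le C\kappa r$. If $\varphi\ge0$ is a standard mollifier supported in this ball, then
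$$\mu\ge\int\varphi\,\sigma\cdot e\,dx=\int\big(\varphi\,\partial_ew-v\,\partial_e\varphi-\varphi\,m\,\sigma\cdot e\big)dx\ge M-Cr^2-C\kappa r^{-N}.$$
By (3.3), the last term is also $O(r^2)$.

*Step 2. We prove that $\|m\|_\infty\le Cr^2$ and $d_\kappa\le Cr$.* Put $s_0=d_\kappa+r$, and suppose that $\|m\|_\infty/s_0^2\to\infty$ along a sequence. Near $K$ take
$$\psi(x)=M+\delta-\Lambda\operatorname{dist}(x,K)^2,\qquad\delta=\tfrac12M\|m\|_\infty\to0,$$
with $\Lambda$ given by (3.11). On $T_0$, both $\psi-\mu$ and $\psi-M_\kappa$ equal $\delta(1+o(1))$, and $s_0|\nabla\psi|=O(s_0^2)=o(\delta)$. Thus (2.7) and (2.8) hold. By (3.8),
$$\|v\|_\infty\le C\delta\,(\kappa/\|m\|_\infty)^{1/N}=o(\delta s_0),$$
which gives (2.9). Lemma 2.4 and (3.12) then yield $\mu(1+\|m\|_\infty)\le M+\delta$. This contradicts Step 1. Therefore
$$\|m\|_\infty\le C(d_\kappa+r)^2.$$

Now suppose that $d_\kappa/r\to\infty$ along a sequence. By (3.8),
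$$\|v\|_\infty\le Cr^{1+2/N}d_\kappa^{2-2/N}=o(d_\kappa^3).$$
Take $x_0\in T$ at distance $d_\kappa$ from $K$. Nondegeneracy, (3.5), and Step 1 give $|\nabla w|\le\mu-2\gamma d_\kappa^2$ in $B(x_0,d_\kappa/2)$, for a fixed $\gamma>0$. Corollary 2.3, with $W=w$, $R=d_\kappa/4$, and $L=\gamma d_\kappa^2$, shows that $x_0\notin T$. This contradiction proves the first assertion of the theorem.

*Step 3. A derivative estimate.* Fix $j$, translate $x_j$ to the origin, and write $Q=Q_j$, $E=E_j$, $e=\nabla u_0(0)/M$. Let $B_0\Subset\Omega$ be a fixed ball centered at the origin whose closure contains no other point of $K$. Put $F=m\sigma\chi_{B_0}$. Let $v^*$ be the solution of $\Delta v^*=\operatorname{div}F$ in $\mathbb R^N$ vanishing at infinity, and set
$$\tau^*=\nabla v^*-F\in L^2(\mathbb R^N)^N,\qquad W=u-v^*.$$
The function $W-w=v-v^*$ is harmonic in $B_0$. It is $O(\kappa)$ on $\partial B_0$, by (3.8) and the same bound for $v^*$. Hence, in $\frac12B_0$,
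$$\sigma=\nabla W+\tau^*,\qquad-\Delta W=f_\kappa,\qquad\nabla W=\nabla u_0+o(r^2),\qquad D^2W\to D^2u_0,\tag{3.13}$$
the last two assertions being uniform.

Let $\delta_\varepsilon$ denote the increment under a translation of length $\varepsilon$ along a coordinate axis, and let $m_\varepsilon$ be the translate of $m$. By (2.1), $\delta_\varepsilon m\,\delta_\varepsilon(|\sigma|^2)\ge0$. Thus
$$\delta_\varepsilon\sigma\cdot\delta_\varepsilon(m\sigma)=\frac{m+m_\varepsilon}2|\delta_\varepsilon\sigma|^2+\frac12\delta_\varepsilon m\,\delta_\varepsilon(|\sigma|^2)\ge\frac{m+m_\varepsilon}2|\delta_\varepsilon\sigma|^2.$$
Since $\tau^*$ is divergence free, we obtain for small $\varepsilon$
$$\int|\delta_\varepsilon\tau^*|^2=-\int\delta_\varepsilon\tau^*\cdot\delta_\varepsilon F\le\int\delta_{-\varepsilon}\delta_\varepsilon\nabla W\cdot F-\int_{B_0}\frac{m+m_\varepsilon}2|\delta_\varepsilon\sigma|^2.$$
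Here $W\in H^3_{loc}(B_0)$. Dividing by $\varepsilon^2$ shows first that $\tau^*\in H^1(\mathbb R^N)^N$. Letting $\varepsilon\to0$ and summing over the axes then gives
$$\int_{\mathbb R^N}|D\tau^*|^2dx\le\int_{B_0}m\big(\sigma\cdot\nabla f_\kappa-|D\sigma|^2\big)dx.\tag{3.14}$$

*Step 4. The weak limit.* Define
$$\rho_\kappa(y)=\frac{(m\chi_{B_0})(ry)}{r^2},\qquad\sigma_\kappa(y)=\frac{\sigma(ry)}M,\qquad z_\kappa(y)=\frac{v^*(ry)}{Mr^3},\qquad\tau_\kappa(y)=\frac{\tau^*(ry)}{Mr^2}.$$
The functions $\rho_\kappa$ are uniformly bounded and supported in a fixed ball. The fields $\tau_\kappa=\nabla z_\kappa-\rho_\kappa\sigma_\kappa$ are the divergence free projections of $-\rho_\kappa\sigma_\kappa$. By this and (3.14), they are bounded in $H^1(\mathbb R^N)^N$. Hence (3.13) gives $\sigma_\kappa\to e$ in $H^1_{loc}$.

Along a subsequence, common to all $j$,
$$\rho_\kappa\overset{*}{\rightharpoonup}\rho\ \text{ in }L^\infty,\qquad r^{-2}(1-\mu^2/M^2)\to\ell.$$
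Then $z_\kappa\to z:=z[\rho]$ locally uniformly, by the $W^{1,p}$ estimates. Also $\tau_\kappa\to\tau:=\nabla z-\rho e$, weakly in $H^1$ and strongly in $L^2_{loc}$. Since $e\cdot\tau=-V[\rho]$, expanding $|\sigma_\kappa|^2$ by means of (3.13) gives
$$r^{-2}\big(\mu^2/M^2-|\sigma_\kappa|^2\big)\to Qy\cdot y+2V[\rho]-\ell\qquad\text{in }L^1_{loc}(\mathbb R^N).$$
By (3.12), the left-hand side is nonnegative and its product with $\rho_\kappa$ vanishes. Therefore $\rho$ solves (2.11).

By Proposition 2.5, $\int\rho=(\ell^+)^{(N+2)/2}\int\rho_j$. Summing over $j$ and using (3.3), we find $\ell=1$. Thus $\rho=\rho_j$, no subsequence is needed, and
$$\mu^2=M^2\big(1-r^2+o(r^2)\big).\tag{3.15}$$

*Step 5. The supports.* By weak convergence, each point of $E$ is a limit of points of $\operatorname{supp}\rho_\kappa$. Conversely, let $y_0\notin E$. By Proposition 2.5, there are $a,\gamma>0$ such that $z$ is harmonic near $\overline B(y_0,2a)$ and $Qy\cdot y-2\partial_ez\ge1+2\gamma$ there. For small $\kappa$, the function $\widetilde W(x)=W(x)+Mr^3z(x/r)$ satisfies, in $B(ry_0,2ar)$,
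$$-\Delta\widetilde W=f_\kappa,\qquad|\nabla\widetilde W|^2\le\mu^2-\gamma M^2r^2,\qquad u-\widetilde W=Mr^3(z_\kappa-z)(x/r)=o(r^3).$$
Apply Corollary 2.3 with $R=ar$ and $L$ a small multiple of $r^2$. It gives $\rho_\kappa=0$ in $B(y_0,a)$ for small $\kappa$. As the supports lie in a fixed ball, a finite covering proves the Hausdorff convergence.

*Step 6. Strong convergence.* In $L^2_{loc}$ we have $(D\sigma)(r\,\cdot)\to D^2u_0(0)$ by (3.13), and $(\nabla f_\kappa)(r\,\cdot)\to\nabla f(0)$ by (3.1) with $q=2$. We rescale (3.14) and use $\frac12\Delta|\nabla u_0|^2=|D^2u_0|^2-\nabla u_0\cdot\nabla f$ to get
$$\limsup\int|D\tau_\kappa|^2dy\le\frac{(\nabla u_0\cdot\nabla f-|D^2u_0|^2)(0)}{M^2}\int\rho\,dy=\operatorname{tr}Q\int\rho\,dy.$$
By (2.12) and Plancherel's theorem, the right-hand side equals $\int|\Pi_e\nabla\rho|^2=\int|D\tau|^2$. Hence $D\tau_\kappa\to D\tau$ strongly in $L^2$.

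Choose coordinates with $e=(0,\dots,0,1)$, and put
$$g_\kappa=(\sigma_{\kappa,N},0,\dots,0,-\sigma_{\kappa,1}),\qquad\zeta_\kappa=\rho_\kappa-\rho.$$
Then
$$\operatorname{div}(\rho_\kappa g_\kappa)=\partial_N\tau_{\kappa,1}-\partial_1\tau_{\kappa,N}\to\partial_1\rho\qquad\text{in }L^2.$$
Since $\rho$ is Lipschitz and $g_\kappa\to(1,0,\dots,0)$ in $H^1_{loc}$, the functions $\operatorname{div}(\rho g_\kappa)$ have the same limit. So $\operatorname{div}(\zeta_\kappa g_\kappa)\to0$ in $L^2$.

By the commutator lemma of DiPerna and Lions [9, Lemma II.1], the identity
$$\operatorname{div}(\zeta^2g)=2\zeta\operatorname{div}(\zeta g)-\zeta^2\operatorname{div}g$$
holds whenever $g\in H^1_{loc}$, $\zeta\in L^\infty$, and $\operatorname{div}(\zeta g)\in L^1_{loc}$. Our $\zeta_\kappa$ are uniformly bounded and supported in a fixed ball, so
$$\int\zeta_\kappa^2\,\sigma_{\kappa,N}\,dy=-\int y_1\operatorname{div}(\zeta_\kappa^2g_\kappa)\,dy\to0.$$
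As $\sigma_{\kappa,N}\to1$ in $L^1_{loc}$, we conclude that $\zeta_\kappa\to0$ in $L^2$, and then in every $L^p$ with $p<\infty$.

*Step 7. The optimal value.* By (3.12),
$$2\int_\Omega m\,\sigma\cdot\nabla u_0\,dx=\int_\Omega m\big(\mu^2+|\nabla u_0|^2-|\sigma-\nabla u_0|^2\big)dx.$$
The last term contributes $O(\kappa r^4)$, by (3.13) and the bound for $\tau_\kappa$. By Step 4 and (2.12),
$$\int_\Omega m|\nabla u_0|^2dx=cM^2\kappa\Big(1-\frac N{N+4}r^2+o(r^2)\Big).$$
Together with (3.15), this proves (3.4). If $f_\kappa=f$, then
$$J(\kappa)-J(0)=\int_\Omega\nabla u_0\cdot\nabla v\,dx=\int_\Omega m\,\sigma\cdot\nabla u_0\,dx.\qquad∎$$

## 4. Applications to the first eigenvalue.

In this section $\lambda_0$ is the first Dirichlet eigenvalue of $-\Delta$, and $u_0>0$ is its eigenfunction with $\|u_0\|_2=1$. We define $M$ and $K$ from this $u_0$. For each $\kappa$, $(\theta,u)$ is any solution of (1.2), with $u>0$.

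**THEOREM 4.1.** *If (3.2) holds, then $\|\theta\|_\infty\to0$. If $K$ is a finite subset of $\Omega$ and the matrices $Q_j$ are positive definite, then the first three conclusions of Theorem 3.3 hold, and*
$$\lambda(\kappa)=\lambda_0-cM^2\kappa\Big(1-\frac{N+2}{N+4}\,r^2+o(r^2)\Big).\tag{4.1}$$

*Proof.* Write $\lambda=\lambda(\kappa)\le\lambda_0$. By Theorem 2.1, $\theta$ solves (1.1) with source $f_\kappa=\lambda u$. We check (3.1) for $f=\lambda_0u_0$.

The coefficients are uniformly elliptic, so $\|u\|_\infty\le C$ [13, Theorem 8.15], and hence $M_\kappa\le C$. We have $\mu>0$, since otherwise $-\Delta u=(1+c)\lambda u>0$ and $\theta=1$ a.e. Inequality (3.6) does not use (3.1), and it gives $\mu\le M_\kappa$. Thus $\|\nabla u\|_\infty\le C$ by (2.6). It follows that
$$\lambda\le\lambda_0\le\int_\Omega|\nabla u|^2dx\le\lambda+C\kappa.$$

Write $u=au_0+u^\perp$, where $a=\int uu_0>0$. Then
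$$(-\Delta-\lambda_0)u^\perp=(\lambda-\lambda_0)u-\operatorname{div}(m\sigma).\tag{4.2}$$
For $1<q<\infty$, the operator $-\Delta-\lambda_0:W_0^{1,q}\to W^{-1,q}$ is Fredholm with kernel $\mathbb Ru_0$. Therefore
$$\|u^\perp\|_{W^{1,q}}\le C_q(\kappa+\|m\|_q)\le C_q\kappa^{1/q},\qquad0\le1-a\le\|u^\perp\|_2^2\le C\kappa.$$
This proves (3.1), so Theorems 3.2 and 3.3 apply. Testing (4.2) with $u_0$ gives $(\lambda_0-\lambda)a=\int m\,\sigma\cdot\nabla u_0$, and (4.1) follows from (3.4). ∎

Under a curvature assumption, no information on the maxima of $|\nabla u_0|$ is needed.

**THEOREM 4.2.** *Assume that $\partial\Omega$ has strictly positive mean curvature. Then (1.3) holds. In particular, if $\Omega$ is not a ball and $\kappa$ is small enough, every solution of (1.2) satisfies $|\{\theta=1\}|=0$.*

*Proof.* In a ball, (1.2) has a solution with values in $\{0,1\}$ for every $\kappa$ [1]. By Theorem 4.1, it remains to prove (3.2) when $\Omega$ is not a ball.

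*Step 1.* Let $\nu$ be the outer normal and $H>0$ the sum of the principal curvatures. On $\partial\Omega$ we have $0=\Delta u_0=\partial^2_{\nu\nu}u_0+H\partial_\nu u_0$. With Hopf's lemma this gives
$$\partial_\nu|\nabla u_0|^2=-2H|\nabla u_0|^2<0.$$
Thus $K\subset\Omega$. Moreover, $\mathbb R^N\setminus\overline\Omega$ has no bounded component, since $H$ would be negative at a point of its closure farthest from the origin.

*Step 2.* Suppose that $\mathcal H^{N-1}(K\cap\{u_0=t\})>0$ for some $t>0$. We combine analyticity with Serrin's theorem, as in [18] and [4]. The analytic function $|\nabla u_0|^2-M^2$ vanishes on a subset of positive measure of the analytic hypersurface $\{u_0=t,\ \nabla u_0\ne0\}$. It therefore vanishes on a whole connected component $\Gamma$. Limit points of $\Gamma$ satisfy $u_0=t$ and $|\nabla u_0|=M$, so $\Gamma$ is compact.

By the Jordan–Brouwer theorem and Step 1, $\Gamma$ bounds a domain $D\Subset\Omega$. Since $u_0$ is strictly superharmonic,
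$$-\Delta u_0=\lambda_0u_0,\quad u_0>t\ \text{ in }D,\qquad u_0=t,\quad|\nabla u_0|=M\ \text{ on }\partial D.$$
Serrin's theorem [20] states that, under these conditions, $D$ is a ball and $u_0$ is radial in $D$. Put its center at the origin. The analytic functions $x_i\partial_ju_0-x_j\partial_iu_0$ then vanish throughout $\Omega$. As $\nabla u_0$ is normal and nonzero on $\partial\Omega$, each component of $\partial\Omega$ is a sphere centered at the origin. Step 1 excludes an annulus, so $\Omega$ is a ball. ∎

We end with the domain of [4, Theorem 4.3]. Here the maxima of $|\nabla u_0|$ lie on flat faces, and they become interior after reflection.

**THEOREM 4.3.** *Let $\Omega=(-\pi,\pi)\times(-2\pi,2\pi)^{N-1}$, and extend $\theta$ by even reflection across the faces. Let $\rho_*$ be the profile of Proposition 2.5 for*
$$e=(1,0,\dots,0),\qquad Q=\operatorname{diag}\big(\tfrac14,\tfrac1{16},\dots,\tfrac1{16}\big),$$
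*and define $r$ by $r^{N+2}\int\rho_*=c\kappa$. Then $\|\theta\|_\infty\le Cr^2$ for small $\kappa$, and the support of $\theta$ in $\overline\Omega$ lies within distance $Cr$ of the points $(\pm\pi,0,\dots,0)$. At both points the convergences of Theorem 3.3 hold for the extended density, with limit $\rho_*$, and (4.1) is valid. For $N=2$,*
$$\rho_*(y)=\frac{5+2\sqrt5}2\Big(1-\frac{y_1^2}{4-8/\sqrt5}-\frac{y_2^2}{16+32/\sqrt5}\Big)^+,\qquad r^4=\frac{c\kappa}{2\pi(2+\sqrt5)},$$
$$\lambda(\kappa)=\frac5{16}-\frac{c\kappa}{8\pi^2}\Big(1-\frac23r^2+o(r^2)\Big).$$

*Proof.* Theorem 2.1 holds in $\Omega$. Extend $u$ and $u_0$ by odd reflection to the flat torus with periods $4\pi,8\pi,\dots,8\pi$. The state equation, (2.1), and (2.2) hold on this torus, where $\theta$ has integral $2^N\kappa$.

The smoothness of $\partial\Omega$ was used only for the boundary case of Lemma 2.2, the linear elliptic estimates, and the Green function bound. The first is now absent, and the other two hold on the torus for odd functions. In that class the kernel of $-\Delta-\lambda_0$ is still $\mathbb Ru_0$. The proofs of Theorems 3.2, 3.3, and 4.1 therefore apply.

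The function $u_0$ is a multiple of $\cos(x_1/2)\prod_{i\ge2}\cos(x_i/4)$. Thus $|\nabla u_0|^2$ is affine in each of the variables $\sin^2(x_1/2)$, $\sin^2(x_i/4)$. Comparing its values at the vertices of $[0,1]^N$ shows that it is maximal only when these variables equal $(1,0,\dots,0)$. So $K$ consists of $2^N$ points of the torus, and a Taylor expansion gives the stated $Q$ at each of them. Equation (3.3) reduces to the stated definition of $r$.

Let $N=2$. Then $\lambda_0=5/16$ and $M^2=1/(8\pi^2)$. By uniqueness and symmetry, $S=\operatorname{diag}(a_1^2,a_2^2)$, and direct integration gives $\Psi(S)=2/(a_2(a_1+a_2))$. The stationarity conditions are
$$a_1(a_1+a_2)=4,\qquad a_2^2=16+4a_1a_2.$$
Their positive solution is $a_1^2=4-8/\sqrt5$, $a_2^2=16+32/\sqrt5$. Hence $h=2/a_1^2=(5+2\sqrt5)/2$ and $\int\rho_*=\pi ha_1a_2/2=2\pi(2+\sqrt5)$. ∎

*Remark 3.* In the rectangle, a small amount of the good material thus forms, asymptotically, two half-ellipses of dilute laminate centered at the midpoints of the long sides. The ratio of the axes of the limit ellipse is $4+2\sqrt5$ for every contrast, whereas the small superlevel sets of $|\nabla u_0|$ have limiting ratio $2$.
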